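# Domain Shrinking as a Black-Box Confidence Booster: Nearly Optimal Procedures for General Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghadimi and Lan shrink the feasible set to improve the large-deviation bounds of accelerated stochastic approximation (AC-SA) under light-tailed noise. We ask what shrinking achieves by itself, when the objective cannot be evaluated and the solver is a black box that is $\epsilon$-accurate with probability $2/3$. Let $\lambda$ be of order $\log(1/\Lambda)$. For every convex objective, we find an $8\epsilon$-accurate point with probability $1-\Lambda$, using $\mathcal O(\lambda)$ calls on the feasible set and $\lambda(\log\lambda)^{1+o(1)}$ calls on line segments. Unlike earlier black-box bounds, this one involves no condition number, Lipschitz constant or dimension. We also prove that $\Omega(\lambda\log\lambda)$ calls are necessary in this model, so the customary $\mathcal O(\lambda)$ repetitions do not suffice. For solvers that become cheaper on smaller domains, such as AC-SA, the total cost is that of $\mathcal O(\lambda)$ runs plus an additive $\mathcal O(\lambda\log\lambda)$.

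**Keywords:** convex optimization, domain shrinking, confidence boosting, large deviation, complexity, expander graphs

## 1 Introduction

We study the convex program

$$\Psi^*:=\inf_{x\in X}\Psi(x),\tag{1.1}$$

where $X$ is a closed convex subset of a finite-dimensional space, $\Psi:X\to\mathbb R\cup\{+\infty\}$ is convex, and $\Psi^*$ is finite. Neither values nor subgradients of $\Psi$ are available. All information comes from a randomized *solver* $\mathcal A$, which accepts a nonempty closed convex set $K\subseteq X$ and always returns a point $\mathcal A(K)\in K$. Sections 2 and 3 use the following assumption, with given $\epsilon>0$ and $\mathcal V\in(0,\infty]$.

**S1:** If $\inf_K\Psi\le\Psi^*+\mathcal V$, then, conditionally on everything preceding the call,
$$\text{Prob}\{\Psi(\mathcal A(K))\le\inf\nolimits_K\Psi+\epsilon\}\ge 2/3.$$

A failed call may return an arbitrarily bad point of $K$, and failures are not announced. Nothing is required on sets that contain no $\mathcal V$-optimal point.

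A *shrinking procedure* is a randomized algorithm that calls $\mathcal A$ on adaptively chosen sets and outputs a point $\bar x\in X$. As in [3], we call $\bar x$ an $(\epsilon',\Lambda)$-*solution* if $\text{Prob}\{\Psi(\bar x)-\Psi^*>\epsilon'\}\le\Lambda$. Throughout,

$$\lambda:=\lceil\ln(4/\Lambda)\rceil\ge2 .\tag{1.2}$$

Our question comes from Ghadimi and Lan [3]. They obtain $(\epsilon,\Lambda)$-solutions of strongly convex stochastic composite problems by running AC-SA on smaller and smaller balls. Their analysis uses light-tailed noise, strong convexity and the martingale structure of the iterations. With bounded variance alone, they use Markov's inequality and lose a factor $1/\Lambda$. *Can shrinking alone produce high confidence, with none of these ingredients, and how many calls does it take?*

Repeating the solver on $X$ is not enough. Let $X$ be the standard simplex in $\mathbb R^3$ and let $\mathcal A(X)$ be a uniformly random vertex. This answer is optimal with probability $2/3$ for each of the objectives $\Psi_i(x)=Gx_i$, $i=1,2,3$. Yet every point has gap at least $G/3$ for one of them.

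Known black-box methods therefore use more structure. The robust distance estimator of Nemirovski and Yudin [13] (see also [7, 11]) needs $\mathcal O(\lambda)$ calls. It applies to smooth strongly convex objectives and multiplies the error by the condition number $\kappa$. The closest earlier work is proxBoost, due to Davis, Drusvyatskiy, Xiao and Zhang [2], whose solver accepts an added quadratic term instead of a smaller domain. For smooth strongly convex objectives it makes $\mathcal O(\log\kappa\,(\lambda+\log\log\kappa))$ calls and multiplies the error by $\mathcal O(\log\kappa)$. Aggregation by Radon points [8] needs only convexity, but in dimension $n$ each call may fail only with probability $\mathcal O(1/n)$. A separate line of work modifies the solver by clipping its stochastic gradients [5, 9, 10, 12].

We make three contributions. Firstly, we give a shrinking procedure that finds an $(8\epsilon,\Lambda)$-solution for every convex $\Psi$, provided $\mathcal V\ge\mathcal O(1)\,\epsilon\log\lambda$. It makes $18\lambda$ calls on $X$ and

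$$\lambda\log\lambda\cdot2^{\mathcal O(1+\sqrt{\log\log\lambda})}\tag{1.3}$$

calls on line segments. To our knowledge, no earlier black-box method loses only a constant factor in accuracy without assumptions on the regularity of the objective or on the dimension. Secondly, we show that every shrinking procedure needs $\Omega(\lambda\log\lambda)$ calls under S1, whatever sets it uses. Finally, for solvers that are cheaper on smaller sets, we reduce the multiplicative overhead to $\mathcal O(\lambda)$. For AC-SA this removes the factors $\log\kappa$ of proxBoost, and it covers nonsmooth terms and general norms.

Section 2 develops the procedures based on segments. Section 3 proves the lower bound, and Section 4 treats AC-SA.

**Notation**

- $\log$ has base 2, $[n]:=\{1,\dots,n\}$, and $\mathcal O(\cdot)$ hides only absolute constants.
- $\Delta(x):=(\Psi(x)-\Psi^*)/\epsilon$ is the normalized gap.
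- For $d\in\mathbb R^n$, $|d|_p:=(n^{-1}\sum_i|d_i|^p)^{1/p}$. This quantity is nondecreasing in $p$.

## 2 Nearly optimal shrinking procedures

We first use calls on a segment to merge two points, and arrange the merges in a tournament. The error of the tournament grows with $\lambda$. We then remove this growth by alternating merges with averages.

### 2.1 Shrinking the domain to a segment

For $u,v\in X$ and $r\ge1$, let $\text{Merge}(u,v;r)$ be the median, along the segment $[u,v]$, of the answers to $2\lceil9r\rceil+1\le21r$ calls $\mathcal A([u,v])$. Convexity implies that its result $z$ *always* satisfies

$$\Delta(z)\le\max\{\Delta(u),\Delta(v)\}.\tag{2.1}$$

We say that the merge *fails* if $\min\{\Delta(u),\Delta(v)\}\le\mathcal V/\epsilon$ but $z$ violates

$$\Delta(z)\le\min\{\Delta(u),\Delta(v)\}+1.\tag{2.2}$$

We use Hoeffding's inequality in the following form. If each of $N$ successive events has conditional probability at most $a$, then

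$$\text{Prob}\{\text{at least }(a+t)N\text{ of them occur}\}\le e^{-2Nt^2},\qquad t>0.\tag{2.3}$$

**Lemma 1** *Under S1, a merge with parameter $r$ fails with conditional probability at most $e^{-r}$.*

*Proof.* Suppose that $\min\{\Delta(u),\Delta(v)\}\le\mathcal V/\epsilon$. Each answer violates (2.2) with conditional probability at most $1/3$. By (2.3) with $t=1/6$, a majority of the answers satisfy (2.2), except with probability $e^{-r}$. The points of $[u,v]$ satisfying (2.2) form an interval. An interval that contains a majority of the answers contains their median. ∎

**The tournament procedure**

0) A tournament of height $0$ returns $\mathcal A(X)$.

1) A tournament of height $j\ge1$ runs two tournaments of height $j-1$, one after the other. If their results are $u$ and $v$, it returns $\text{Merge}(u,v;2^{j+1})$.

Tournaments of line searches have been used before to extract a good point from a list, for instance by Sidford and Zhang [15].

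**Proposition 2** *Let $H:=\lceil\log(3\lambda)\rceil$ and assume S1 with $\mathcal V\ge H\epsilon$. The tournament of height $H$ makes $\mathcal O(\lambda\log\lambda)$ calls, and its result satisfies $\text{Prob}\{\Delta(\bar x)>H+1\}\le e^{-\lambda}$.*

*Proof.* We claim that the result at height $j\le H$ has $\Delta>j+1$ with conditional probability at most $\frac12(2/3)^{2^j}$. For $j=0$ this is S1. For $j\ge1$, either both inputs have $\Delta>j$ or the last merge fails. The probability is therefore at most
$$\tfrac14(2/3)^{2^j}+e^{-2^{j+1}}\le\tfrac12(2/3)^{2^j}.$$
Since $(2/3)^{3\lambda}\le e^{-\lambda}$, the probability bound follows. The number of calls is at most $2^H+\sum_{j=1}^H2^{H-j}\cdot21\cdot2^{j+1}=(42H+1)2^H$. ∎

### 2.2 A multi-stage procedure with constant loss of accuracy

By (2.1), merging two good points produces a good point. The additive loss in (2.2) matters only when a good point meets a bad one. If such meetings are rare, averaging can dilute the losses. However, one bad point can spoil every average that contains it. The next lemma provides a pattern of averages and merges that dilutes the losses and still reduces the proportion of bad points. Maintaining a mostly correct population by means of expanders is an idea from reliable computation with noisy gates [14, 16].

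Let $U$ be the $n\times n$ matrix with all entries $1/n$. For a nonnegative $n\times n$ matrix $P$ and $B\subseteq[n]$, put
$$\Gamma(B):=\{a\in[n]:P_{ai}>0\text{ for some }i\in B\}.$$

**Lemma 3** *Let $h\ge2$ be an integer, $p:=h/(h-1)$ and $m:=8^{24h}$. Let $n\ge4$ be a power of $4$. There exist a doubly stochastic $n\times n$ matrix $P$ and injections $\pi_1,\dots,\pi_{16}:[n/4]\to[n]$ with the following properties.*

*a) $|\Gamma(B)|\le m|B|$ for all $B$, and $|(P-U)d|_p\le|d|_p/128$ for all $d\in\mathbb R^n$.*

*b) If $|B|\le n/(8m^3)$, then at most $|B|/8$ indices $o\in[n/4]$ satisfy $\pi_l(o)\in\Gamma(B)$ for all $l\in[16]$.*

*Proof.* For every perfect square $n$, the Margulis–Gabber–Galil graph is an 8-regular multigraph on $n$ vertices whose normalized adjacency matrix $A$ satisfies $\|A-U\|_{2\to2}\le5\sqrt2/8$ [6, Theorem 8.2]. Take $P:=A^{24h}$. Each column of $P$ has at most $m$ nonzero entries.

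Since $(5\sqrt2/8)^6<1/2$ and $P-U=(A-U)^{24h}$, we have $\|P-U\|_{2\to2}\le2^{-4h}$. Also $\|P-U\|_{1\to1}\le2$. The Riesz–Thorin theorem gives
$$\|P-U\|_{p\to p}\le2^{1-2/h}\,(2^{-4h})^{2/h}\le1/128,$$
which proves a).

For b), choose the injections independently and uniformly at random. The empty set needs no argument. Fix $1\le b\le n/(8m^3)$ and put $t:=\lfloor b/8\rfloor+1$, so that $b<8t$. If $|B|=b$, a random injection maps $t$ given indices into $\Gamma(B)$ with probability at most $(mb/n)^t$. Hence b) is violated by some set of size $b$ with probability at most
$$\binom nb\binom{n/4}t\Big(\frac{mb}n\Big)^{16t}\le\Big(\frac{en}b\Big)^{8t}\Big(\frac{2en}b\Big)^{t}\Big(\frac{mb}n\Big)^{16t}=\Big[2e^9m^{16}\Big(\frac bn\Big)^7\Big]^t\le100^{-t}.$$
Each $t$ arises from at most eight values of $b$, so the total probability is at most $8/99<1$. ∎

We fix one such choice for each $n$. A *stage with parameter $r$* turns $n$ points $x_1,\dots,x_n$ into $n/4$ points. It first forms the averages $u_a:=\sum_iP_{ai}x_i$. Then, for each $o\in[n/4]$, it merges $u_{\p_1(o)},\dots,u_{\pi_{16}(o)}$ along a complete binary tree of depth four, using 15 merges with parameter $r$. The result is $x'_o$.

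We say that a triple $(\tau,d,B)$, with $\tau\in\mathbb R$, $d\in\mathbb R^n_+$ and $B\subseteq[n]$, *describes* the points $x_1,\dots,x_n$ if

$$\Delta(x_i)\le\tau+d_i\qquad\forall\,i\notin B.\tag{2.4}$$

Here $B$ contains the points about which we claim nothing, and $d$ records losses that have not yet been diluted. These objects are used only in the analysis.

**Lemma 4** *Suppose that $(\tau,d,B)$ describes the input of a stage and that $q:=|B|/n\le1/(8m^3)$. Suppose also that $\Delta(x_i)\le Z$ for all $i\notin B$, where $(Z+3)\epsilon\le\mathcal V$. If $F$ merges fail during the stage, then its output is described by a triple $(\tau',d',B')$ such that*

$$\tau'=\tau+|d|_p,\qquad|d'|_p\le\tfrac12|d|_p+4(64mq)^{1/p},\qquad|B'|\le|B|/8+F.\tag{2.5}$$

*Moreover, $\Delta(x'_o)\le Z+4$ for all $o\notin B'$.*

*Proof.* Put $w:=(P-U)d$. For $a\notin\Gamma(B)$, convexity and (2.4) give

$$\Delta(u_a)\le\tau+(Pd)_a=\tau+|d|_1+w_a\le\tau'+|w_a|,\qquad\Delta(u_a)\le Z.\tag{2.6}$$

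Let $B'$ consist of the indices $o$ for which all sixteen $\pi_l(o)$ lie in $\Gamma(B)$, together with those whose tree contains a failed merge. Lemma 3b) gives the stated bound on $|B'|$.

Let $C$ be the set of $o$ for which at least one $\pi_l(o)$ lies in $\Gamma(B)$. Define
$$d'_o:=\max_{l\in[16]}|w_{\pi_l(o)}|+4\cdot\mathbf 1\{o\in C\}.$$
Consider $o\notin B'$. If $o\notin C$, all sixteen leaves satisfy (2.6), and we apply (2.1) to every merge. If $o\in C$, at least one leaf satisfies (2.6), and we apply (2.2) to the four merges between that leaf and the root. This is allowed because none of them fails and $(Z+3)\epsilon\le\mathcal V$. In both cases $\Delta(x'_o)\le\tau'+d'_o$ and $\Delta(x'_o)\le Z+4$.

Since the maps $\pi_l$ are injective,
$$\frac4n\sum_o\max_l|w_{\pi_l(o)}|^p\le64\,|w|_p^p,\qquad\frac4n|C|\le\frac{64}n|\Gamma(B)|\le64mq.$$
The triangle inequality and $|w|_p\le|d|_p/128$ now give the bound on $|d'|_p$. ∎

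The parameters of the procedure depend only on $\lambda$. Put

$$J:=\lceil\tfrac12\log\lambda\rceil+4,\qquad h:=\lceil\sqrt{\log J}\rceil\ge2,\tag{2.7}$$

and take $p$ and $m$ from Lemma 3. Let $\gamma$ be the largest power of $1/4$ not exceeding $J^{-2/h}/(8m^3)$. For $0\le j\le J$, set

$$n_j:=\frac{4^{J-j-1}}\gamma,\qquad\ell:=\log\frac8\gamma,\qquad Q:=(\ell+5)n_0,\qquad r_j:=\frac{8Q}{\gamma n_j}.\tag{2.8}$$

Since $\log J\le h^2$, these parameters satisfy

$$1/\gamma=2^{\mathcal O(h)},\qquad\ell=\mathcal O(h),\qquad64\lambda\le\gamma n_0<256\lambda,\qquad\gamma n_J=1/4.\tag{2.9}$$

**The multi-stage shrinking procedure**

0) Call $\mathcal A(X)$ $18\lambda$ times. The answers form the *pool*.

1) For each $i\in[n_0]$, draw $y_{i1},\dots,y_{i\ell}$ from the pool, uniformly and independently. Start from any pool point $z_{i0}$ and set $z_{it}:=\text{Merge}(z_{i,t-1},y_{it};r_0)$ for $t\in[\ell]$. The points $z_{i\ell}$ form list $0$.

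2) For $j=1,\dots,J$, apply a stage with parameter $r_j$ to list $j-1$. The resulting $n_j$ points form list $j$.

3) Output the average $\bar x$ of list $J$.

**Theorem 5** *Assume S1 with $\mathcal V\ge(\ell+4J)\epsilon$, where $\ell+4J=\mathcal O(\log\lambda)$. The multi-stage shrinking procedure returns an $(8\epsilon,\Lambda)$-solution of (1.1). It makes $18\lambda$ calls on $X$, and its number of calls on segments is bounded by (1.3).*

*Proof.* We first exclude four events, each of probability at most $e^{-\lambda}\le\Lambda/4$.

Call a pool point *good* if $\Delta\le1$. By (2.3), at least half of the pool is good, except with probability $e^{-\lambda}$. Condition on such a pool.

Let $D_i$ be the smallest $s\in[\ell]$ for which $y_{i,\ell+1-s}$ is good, and put $D_i:=\ell+1$ if there is none. The $D_i$ are independent and $\text{Prob}\{D_i>s\}\le2^{-s}$ for integers $s\ge0$. Thus $\mathbb E D_i^2\le6$ and $\text{Prob}\{D_i>\ell\}\le\gamma/8$. We have $(\ell+1)^4\le1/\gamma$, because $1/\gamma\ge2^{400}$. The inequalities of Hoeffding and Chernoff, together with (2.9), give

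$$\text{Prob}\{|D|_2>3\}\le e^{-18n_0/(\ell+1)^4}\le e^{-\lambda},\tag{2.10}$$

$$\text{Prob}\big\{\#\{i:D_i>\ell\}>\gamma n_0/4\big\}\le e^{-\gamma n_0/24}\le e^{-\lambda}.\tag{2.11}$$

Let $F_j$ be the number of merges that fail while list $j$ is formed. There are at most $\ell n_0+15\sum_{j\ge1}n_j\le Q$ merges in all. By Lemma 1, the indicator $\chi$ that a merge with parameter $r$ fails satisfies $\mathbb E[e^{r\chi}\mid\text{past}]\le2$. Hence $\mathbb E\exp(\sum_jr_jF_j)\le2^Q$, and

$$\text{Prob}\Big\{\sum_{j=0}^J\frac{F_j}{n_j}>\frac\gamma4\Big\}=\text{Prob}\Big\{\sum_{j=0}^Jr_jF_j>2Q\Big\}\le2^Qe^{-2Q}\le e^{-\lambda}.\tag{2.12}$$

Assume from now on that none of the four events occurs. Let $B_0$ contain the indices $i$ for which $D_i>\ell$ or one of the merges leading to $z_{i\ell}$ fails. For $i\notin B_0$, applying (2.2) from the last good $y_{it}$ onwards gives $\Delta(z_{i\ell})\le1+D_i\le1+\ell$. So $(1,D,B_0)$ describes list $0$.

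We apply Lemma 4 repeatedly to obtain triples $(\tau_j,d^j,B_j)$ describing the later lists. Write $q_j:=|B_j|/n_j$ and $s_j:=|d^j|_p$, with $d^0:=D$. Then
$$q_0\le\frac\gamma4+\frac{F_0}{n_0},\qquad q_j\le\frac{q_{j-1}}2+\frac{F_j}{n_j}.$$
By induction, $q_0+\dots+q_j\le2(\gamma/4+\gamma/4)=\gamma$ for every $j$. This justifies each application of Lemma 4, since $\gamma\le1/(8m^3)$ and we may take $Z=1+\ell+4(j-1)$ at stage $j$.

Next, $s_0\le|D|_2\le3$. Hölder's inequality, with $1-1/p=1/h$ and $1/p\ge1/2$, gives
$$\sum_{j=0}^{J-1}4(64mq_j)^{1/p}\le4J^{1/h}(64m\gamma)^{1/p}\le4J^{1/h}(64m\gamma)^{1/2}\le\frac{4\sqrt8}m\le\frac12.$$
Summing the middle inequality of (2.5) therefore yields $\sum_{j=0}^Js_j\le2(3+1/2)=7$.

Finally, $|B_J|\le\gamma n_J=1/4$, so $B_J$ is empty. By convexity,
$$\Delta(\bar x)\le\tau_J+|d^J|_1\le1+\sum_{j=0}^Js_j\le8.$$

The number of calls on segments is at most
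$$21\Big(\ell n_0r_0+15\sum_{j=1}^Jn_jr_j\Big)=\frac{168\,Q\,(\ell+15J)}{\gamma}=\lambda J\,2^{\mathcal O(h)},$$
where we used (2.9). In view of (2.7), this is (1.3). ∎

Three remarks follow. First, the procedure uses only convex combinations and medians on lines, so it is affine invariant and needs no norm. Second, the calls on $X$ and on segments can be served by different methods. If their accuracies are $\epsilon_0$ and $\epsilon$, and $\mathcal V$ is increased by $\epsilon_0$, the same proof gives the gap $\epsilon_0+7\epsilon$. A method for (1.1) can thus be boosted without any modification, given an unreliable line search. Third, the constants in (1.3) are very large, and Lemma 3 does not give the injections explicitly. The procedures of Propositions 2 and 8 are fully explicit.

## 3 A lower complexity bound

If exact values of $\Psi$ were available, $\mathcal O(\lambda)$ calls would suffice: one would return the best answer. We now show that shrinking procedures must pay a further factor $\log\lambda$. A loss of a similar kind, in a different model, is known for bandits with infinitely many arms [4].

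Let $X$ be the standard simplex in $\mathbb R^k$, $k\ge2$. Define the *leading index* of $x\in X$ by
$$\iota(x):=\min\{i:x_i>0\}.$$
The leading index of a convex combination is the leading index of one of its terms. Consequently, for *every* proper subset $W$ of $[k]$, the set

$$S_W:=\{x\in X:\iota(x)\notin W\}\tag{3.1}$$

is nonempty and convex. This reduces queries on arbitrary subsets of $X$ to a game on $k$ indices.

The *reference solver* keeps counters $c_1,\dots,c_k$, initially zero. Given $K$, it selects an index $i\in\iota(K)$ with the smallest counter, returns a point of $K$ with leading index $i$, and increases $c_i$ by one. All remaining choices follow a fixed measurable rule. Favoring the least-used item is a familiar adversary strategy for selection with imprecise comparisons [1].

A call with input $K$ and answer $x$ is a *$W$-error* if $\iota(x)\in W$ and $\iota(K)\not\subseteq W$.

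**Lemma 6** *Consider $T<\frac12k\ln(k+1)$ calls to the reference solver and any $\bar x\in X$. There is a proper subset $W$ of $[k]$ such that $\iota(\bar x)\in W$ and at most $k$ of the calls are $W$-errors.*

*Proof.* Let $c_i$ denote the final counters, and put $i^*:=\iota(\bar x)$. If $c_{i^*}\le k$, take $W=\{i^*\}$.

Otherwise, put $s:=T/k$ and $W_t:=\{i:c_i\ge t\}$ for integers $t\ge1$. If $s<t\le k$, then $i^*\in W_t$ and $W_t\ne[k]$.

In a $W_t$-error, $\iota(K)$ contains an index whose counter never reaches $t$. The selected index then also has a counter below $t$ at the time of the call. This happens at most $t$ times for each member of $W_t$, so there are at most $t|W_t|$ such errors.

If the lemma were false, we would have $|W_t|>k/t$ whenever $s<t\le k$. Hence
$$s=\frac1k\sum_{t\ge1}|W_t|\ge\sum_{s<t\le k}\frac1t\ge\ln\frac{k+1}{s+1}\ge\ln(k+1)-s,$$
which contradicts the assumption on $T$. ∎

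**Theorem 7** *Let $X$ be the standard simplex in $\mathbb R^k$, $k\ge2$, and let $\epsilon>0$ and $0<\mathcal V<\infty$. Consider a shrinking procedure that makes fewer than $\frac12k\ln(k+1)$ calls. There exist a strongly convex $\Psi$ with Lipschitz gradient and a solver satisfying S1 such that*

$$\text{Prob}\{\Psi(\bar x)-\Psi^*>\mathcal V\}>6^{-k}.\tag{3.2}$$

*Consequently, as $\Lambda\to0$, finding a $(\mathcal V,\Lambda)$-solution requires $\Omega(\lambda\log\lambda)$ calls, already in dimension $\mathcal O(\lambda)$.*

*Proof.* Each value $\omega$ of the procedure's random seed determines a *reference run*, namely its run against the reference solver. Let $E_W$ be the set of seeds for which this run has at most $k$ $W$-errors and ends with $\iota(\bar x)\in W$. By Lemma 6, these sets cover all seeds as $W$ ranges over the $2^k-2$ nonempty proper subsets of $[k]$. Fix $W$ with $\text{Prob}(E_W)>2^{-k}$.

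For an integer $a\ge1$, define
$$S^a:=\text{conv}\{x\in S_W:x_{\iota(x)}\ge1/a\}.$$
This is the convex hull of finitely many polytopes, so it is a polytope. The sets $S^a$ increase to $S_W$.

A run has finitely many answers. Thus, for each seed, the following holds for all sufficiently large $a$:

(i) every answer of the reference run that lies in $S_W$ lies in $S^a$.

By continuity of measure, we can fix $S:=S^a$ so that the seeds in $E_W$ satisfying (i) have probability greater than $2^{-k}$. For $G>0$, put

$$\Psi(x):=G\,\text{dist}(x,S)^2+\epsilon\|x\|_2^2,\tag{3.3}$$

with the Euclidean distance. This function is strongly convex and has a Lipschitz gradient. It is nonnegative, and it is at most $\epsilon$ on $S$. In particular, $\Psi^*\le\epsilon$.

Every compact set disjoint from $S$ has positive distance from $S$. Moreover, $\bar x\notin S$ for seeds in $E_W$. Thus, for each such seed, the following holds for all sufficiently large $G$:

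(ii) in the reference run, $\Psi(\bar x)>\epsilon+\mathcal V$, and $\min_K\Psi>\epsilon+\mathcal V$ for every queried $K$ disjoint from $S$.

Fix $G$ so that the set $E$ of seeds in $E_W$ satisfying (i) and (ii) has probability greater than $2^{-k}$.

The solver for (3.3) works as follows. On input $K$, it computes the reference answer $x$ and updates the counters. It returns $x$ if $\Psi(x)\le\min_K\Psi+\epsilon$ or if $\min_K\Psi>\Psi^*+\mathcal V$. Otherwise it tosses a fresh coin, returning $x$ with probability $1/3$ and the minimizer over $K$ with probability $2/3$. This solver satisfies S1.

Let $\omega\in E$, and consider a call of the reference run at which a coin is tossed. By (ii), $K$ meets $S$, so $\iota(K)\not\subseteq W$. Also $x\notin S$, because every point of $S\cap K$ is $\epsilon$-optimal on $K$. By (i), $\iota(x)\in W$. The call is therefore a $W$-error.

At most $k$ coins are thus tossed along the reference run. With probability at least $3^{-k}$, the actual run coincides with it, and then $\Psi(\bar x)-\Psi^*>\mathcal V$ by (ii). This proves (3.2). The last assertion follows with $k=\lfloor\ln(1/\Lambda)/\ln6\rfloor$. ∎

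For finite $\mathcal V\ge(H+1)\epsilon$, Proposition 2 and Theorem 7 show that the complexity of reaching accuracy $(H+1)\epsilon$ is $\Theta(\lambda\log\lambda)$. For accuracy $8\epsilon$, Theorem 5 is optimal up to the last factor in (1.3), which is $(\log\lambda)^{o(1)}$. We do not know whether that factor can be removed.

The proof does not use the convexity of the queried sets, so it also covers comparisons of pairs of points. It covers $\mathcal V=\infty$ as well if (3.3) is replaced by the indicator function of $S$. The solver is then exact with probability at least $2/3$, while $\Psi(\bar x)=+\infty$ with probability greater than $6^{-k}$.

The lower bound leaves two narrower models open. One is that of solvers with no memory of earlier calls. The other is that of finite-valued objectives with $\mathcal V=\infty$.

## 4 Application to AC-SA

We now count the cost of the calls instead of their number. Let $\Psi$ be finite and let $\|\cdot\|$ be any norm. Stochastic approximation methods become cheaper on smaller sets, which we express as follows.

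**S2:** Given $\eta>0$ and a closed convex $K\subseteq X$ contained in a ball of radius $R$, the solver returns a point of $K$ that is $\eta$-optimal on $K$ with conditional probability at least $15/16$. The call costs at most $1+\mathcal C(\eta,R)$, where
$$\mathcal C(\eta/2,R/4)\le\mathcal C(\eta,R)/2.$$

**The ball shrinking procedure**

0) Let $c_0\in X$ and $R>0$ be given. Put $I:=\lceil\log(H+1)\rceil$, with $H$ as in Proposition 2. Write $K_i:=\{x\in X:\|x-c_i\|\le4^{-i}R\}$.

1) For $i=0,\dots,I-1$, make $256\lambda$ calls on $K_i$ with accuracy $2^{-i}\epsilon$. Let $c_{i+1}$ be the average of the answers.

2) Run the tournament of height $H$ with $K_I$ in place of $X$, using accuracy $2^{-I}\epsilon$ in every call.

Unlike the balls in [3], these balls need not contain a minimizer. It is enough that each contains a point almost as good as the best point of its predecessor.

**Proposition 8** *Under S2, the ball shrinking procedure costs $\mathcal O(\lambda\,\mathcal C(\epsilon,R)+\lambda\log\lambda)$. Its output satisfies $\Psi(\bar x)\le\inf_{K_0}\Psi+3\epsilon$ with probability at least $1-2e^{-\lambda}$.*

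*Proof.* By (2.3), more than one eighth of the calls in a given round fail with probability at most $e^{-2\lambda}$. The probability that this happens in some round is at most $Ie^{-2\lambda}\le e^{-\lambda}$.

Suppose that it does not happen, and let $y\in K_i$ be the average of the successful answers in round $i$. Then
$$\Psi(y)\le\inf\nolimits_{K_i}\Psi+2^{-i}\epsilon,\qquad\|y-c_{i+1}\|\le\tfrac18\cdot2\cdot4^{-i}R=4^{-i-1}R.$$
Thus $y\in K_{i+1}$. Summing over the rounds gives $\inf_{K_I}\Psi\le\inf_{K_0}\Psi+2\epsilon$. By Proposition 2, the tournament adds at most $(H+1)2^{-I}\epsilon\le\epsilon$, except with probability $e^{-\lambda}$.

Writing $\mathcal C:=\mathcal C(\epsilon,R)$, the cost is at most
$$256\lambda\sum_{i<I}(1+2^{-i}\mathcal C)+\mathcal O(\lambda H)(1+2^{-I}\mathcal C)=\mathcal O(\lambda\,\mathcal C+\lambda\log\lambda).\qquad∎$$

Consider now the setting of [3]. The objective is $\Psi=f+\mathcal X$, where $\mathcal X$ is a known convex function and, for some $\mu>0$,
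$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle f'(x),y-x\rangle\le\tfrac L2\|y-x\|^2+M\|y-x\|\qquad\forall x,y\in X.$$
A stochastic oracle returns unbiased subgradients of $f$ whose error has mean square at most $\sigma^2$ in the dual norm. The prox-function has modulus $\nu$ and satisfies $V(x,y)\le\|x-y\|^2/2$. A point with gap at most $\mathcal V_0$ is given. We count oracle calls only, and assume that prox-mappings can be computed on the shrunken domains.

We need two results of Ghadimi and Lan. By [3, Proposition 7] and its proof, the multi-stage AC-SA reaches expected gap $\epsilon$ with $\mathcal O(\mathcal T(\epsilon))$ oracle calls, where

$$\mathcal T(\epsilon):=\Big(1+\sqrt{\frac L{\nu\mu}}\Big)\max\Big\{1,\log\frac{\mathcal V_0}\epsilon\Big\}+\frac{M^2+\sigma^2}{\nu\mu\epsilon}.\tag{4.1}$$

By [3, Proposition 6], $t$ iterations of AC-SA on a domain with minimizer $x^*$, started at $x_0$ with stepsize parameter $\beta\ge2L$, give an expected gap of at most

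$$\frac{4\beta V(x_0,x^*)}{\nu t(t+1)}+\frac{8(M^2+\sigma^2)(t+1)}{3\beta}.\tag{4.2}$$

**Corollary 9** *In this setting, runs of the unmodified AC-SA algorithms on subsets of $X$ yield an $(\epsilon,\Lambda)$-solution with*

$$\mathcal O\big(\lambda\,\mathcal T(\epsilon)+\lambda\log\lambda\big)\tag{4.3}$$

*oracle calls. No light-tail assumption is needed.*

*Proof.* On a set contained in a ball of radius $R$, we have $V(x_0,x^*)\le2R^2$. Take $\beta=\max\{2L,\sqrt{\nu(M^2+\sigma^2)t^3}/R\}$ in (4.2), and choose $t$ so that the expected gap is at most $\eta/16$. Markov's inequality shows that S2 holds with
$$\mathcal C(\eta,R)=C\Big(\sqrt{\frac{LR^2}{\nu\eta}}+\frac{(M^2+\sigma^2)R^2}{\nu\eta^2}\Big)$$
for an absolute constant $C$.

We find the first ball by the device of [13]. Run the multi-stage AC-SA $18\lambda$ times with expected gap $\epsilon/3$, and put $\rho:=\sqrt{2\epsilon/\mu}$. By Markov's inequality, strong convexity and (2.3), more than half of the results lie within distance $\rho$ of the minimizer, except with probability $e^{-\lambda}$.

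Let $c_0$ be a result that is within $2\rho$ of more than half of the results, or any result if none exists. On the preceding event such a result exists, and it lies within $3\rho$ of the minimizer.

Apply Proposition 8 with $R=3\rho$, noting that $\mathcal C(\epsilon,3\rho)=\mathcal O(\mathcal T(\epsilon))$. The gap is at most $3\epsilon$, except with probability $3e^{-\lambda}\le\Lambda$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

Under the same assumptions, the bound in [3] is $\mathcal O(\mathcal T(\Lambda\epsilon))$. Compared with proxBoost, (4.3) has no factor $\log\kappa$, and it allows $M>0$ and non-Euclidean norms. In Euclidean first-order problems, methods that clip gradients can give comparable or better oracle bounds [5, 9, 10]. Proposition 8 does not need access to gradients, and it applies to any solver satisfying S2.
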